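# Tight Bounds on the Effect of the Chordal Extension in the Sparse Spectral Bundle Method

Claude

*Autonomous unpublished manuscript*

***Abstract*— The spectral bundle method of Mojtahedi, Liao and Zheng solves a sparse semidefinite program (SDP) on a chordal extension of its sparsity pattern. In this paper, we determine how far its convergence order can be improved by choosing that extension. We consider strictly feasible SDPs with compact solution sets, and fixed algorithm parameters. Each chordal extension has a growth exponent $\zeta$. The worst-case number of descent steps is $\mathcal O(\log(1/\epsilon))$ if $\zeta\le2$ and $\Theta(\epsilon^{2/\zeta-1})$ if $\zeta>2$. We prove that the exponents of two chordal extensions differ by a factor of at most two, and that every rational pair $2\le\zeta<\zeta'\le2\zeta$ occurs at treewidth two. In particular, exchanging one chord can turn linear convergence into $\Theta(1/\sqrt\epsilon)$ iterations. We further show that a good extension is hard to find, even under strict complementarity. Given a warm start and an exponentially small target accuracy, it is NP-hard to tell whether some extension needs polynomially many iterations or every extension needs exponentially many.**

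## I. Introduction

We consider semidefinite programs (SDPs) in the primal and dual forms

$$\min_X\ \langle C,X\rangle\quad\text{subject to}\quad\mathcal A(X)=b,\ \ X\in\mathbb S^n_+,\tag{1}$$

$$\max_{y,Z}\ b^{\mathsf T}y\quad\text{subject to}\quad Z+\mathcal A^*(y)=C,\ \ Z\in\mathbb S^n_+,\tag{2}$$

where $\mathcal A(X)_i=\langle A_i,X\rangle$. The nonzero off-diagonal entries of the data form a graph $G$, the aggregate sparsity pattern. Any chordal graph $H\supseteq G$ allows the positive semidefinite (PSD) constraint to be replaced by constraints on the cliques of $H$ [2]–[4]. The extension $H$ is usually chosen to make each iteration cheap, by reducing fill-in or merging cliques [5]–[7].

Mojtahedi, Liao and Zheng [1] penalize the clique constraints and apply a spectral bundle method, building on [8]–[10]. They prove a bound of $\mathcal O(1/\epsilon^3)$ iterations, and of $\mathcal O(1/\epsilon)$ under clique-wise strict complementarity. The second bound comes from a growth inequality [1, Lemma 3]. Their analysis takes the pattern to be chordal without loss of generality. However, the proximal term acts on all entries of $H$, including the fill-in. The choice of $H$ can therefore change the growth inequality and the number of iterations.

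The closest earlier results concern degeneracy. Raghunathan and Knyazev [11] show that clique decomposition can introduce primal degeneracy. Drusvyatskiy, Pataki and Wolkowicz [12] show that chordal PSD completion has singularity degree at most one. Tanigawa [13] shows that this property characterizes chordal graphs, and that the degree can be linear in $n$ at treewidth three. Singularity degree bounds growth exponents from above [14], and growth exponents give upper bounds for bundle methods [15]. To our knowledge, the convergence orders of one SDP on different chordal extensions have not been compared before.

In this work, we prove the following results under Assumption 1 below, with fixed algorithm parameters.

- **The extension changes the growth exponent by a factor of at most two** (Theorem 2). It has no effect on strict complementarity. The exponent determines the worst-case number of descent steps (Theorem 1).
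- **The factor two is attained** (Theorem 3). There are SDPs of treewidth two for which one extension needs $\mathcal O(\log(1/\epsilon))$ descent steps, while every extension with cliques smaller than $n-3$ needs $\Theta(1/\sqrt\epsilon)$. A five-vertex max-cut relaxation shows the same gap between the method of [1] and its undecomposed counterpart (Proposition 1).
- **Choosing the extension is NP-hard** (Theorem 4), for a prescribed warm start and an exponentially small accuracy. This holds under strict complementarity, with no restriction on fill-in or clique size.

Section II reviews the algorithm and defines the growth exponent. Section III compares chordal extensions, and Section IV presents the hardness result. Section V concludes the paper. The proofs are in the Appendix.

## II. Preliminaries

### A. Chordal graphs and matrix decomposition

An *extension* is a graph $H\supseteq G$ on the same vertices. The map $\pi_H$ sets the off-diagonal entries outside $H$ to zero. For chordal $H$, we denote the maximal cliques by $\mathcal C_1,\dots,\mathcal C_p$ and the corresponding principal blocks by $X[\mathcal C_k]$. Vectors and matrices indexed by a clique are padded with zeros when needed. Matrix norms are Frobenius norms.

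If $H$ is chordal, every PSD matrix supported on $H$ is a sum of PSD matrices supported on its maximal cliques [3]. We also use the following form of the completion theorem of [2]. The statement about the kernel is due to [12], and we include a short proof.

*Lemma 1:* Let $H$ be chordal and let all blocks $X[\mathcal C_k]$ be PSD. Then there is $\bar X\succeq0$ with $\pi_H\bar X=\pi_HX$ and $\ker\bar X=\sum_k\ker X[\mathcal C_k]$.

### B. The spectral bundle method

*Assumption 1:* The matrices $A_i$ are linearly independent, (1) is strictly feasible, its solution set $\mathcal P^\star$ is nonempty and compact, and its cost is not constant on the feasible set.

Apart from the last condition, which excludes a trivial case, this is the setting of [1]. In particular, (2) is strictly feasible and has a nonempty compact solution set. We write $p^\star$ for the optimal value.

Fix a chordal extension $H$. *Optimal multipliers* are PSD matrices $Y_k$, supported on $\mathcal C_k$, whose sum is an optimal $Z$ in (2). Let $D_H$ be the largest trace of such a $Y_k$. As in [1], we take $\rho>2D_H+1$. With $\varphi(M)=\max\{0,-\lambda_{\min}(M)\}$, the method minimizes the penalized gap

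$$g(X)=\langle C,X\rangle-p^\star+\rho\sum_{k=1}^p\varphi(X[\mathcal C_k])$$

over $\mathcal X_H=\{X\mid X=\pi_HX,\ \mathcal A(X)=b\}$. The shift by $p^\star$ does not affect the iterates. We omit the entries outside $H$ because the method never changes them.

Fix $\alpha>0$, $\beta\in(0,1)$ and $\Omega_0=U_0\in\mathcal X_H$. At iteration $t$, Algorithm 1 of [1] has a convex model $\hat g_t$ and a reference point $\Omega_t$. It computes

$$U_{t+1}=\operatorname*{argmin}_{X\in\mathcal X_H}\ \hat g_t(X)+\frac\alpha2\|X-\Omega_t\|^2,\qquad v_t=g(\Omega_t)-\hat g_t(U_{t+1}).$$

If $g(\Omega_t)-g(U_{t+1})\ge\beta v_t$, it sets $\Omega_{t+1}=U_{t+1}$ (a *descent step*). Otherwise $\Omega_{t+1}=\Omega_t$ (a *null step*). We count steps until $g(\Omega_t)\le\epsilon$, which always happens eventually [1, Theorem 2].

The model uses $r_{\rm c}$ current and $r_{\rm p}$ past eigenvectors per clique. We need only three of its properties [1, (5) and (18)]. For $X\in\mathcal X_H$,

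$$\hat g_t(X)\le g(X),\tag{3a}$$

$$\hat g_{t+1}(X)\ge\hat g_t(U_{t+1})+\alpha\langle\Omega_t-U_{t+1},X-U_{t+1}\rangle,\tag{3b}$$

$$\hat g_t(X)\ge\langle C,X\rangle-p^\star+\rho\sum_k\varphi\big(V_{t,k}^{\mathsf T}X[\mathcal C_k]V_{t,k}\big).\tag{3c}$$

Here $V_{t,k}$ contains orthonormal eigenvectors for the $\min\{r_{\rm c},|\mathcal C_k|\}$ smallest eigenvalues of $U_t[\mathcal C_k]$. The complete graph $H=K_n$ gives the undecomposed primal method of [10].

*Definition 1:* The bundle *covers* $H$ if $r_{\rm c}\ge\dim\ker X[\mathcal C_k]$ for all $X\in\mathcal P^\star$ and all $k$.

### C. The growth exponent

For any extension $H$, chordal or not, define

$$\omega_H(\epsilon)=\max\{\operatorname{dist}(\pi_HX,\pi_H\mathcal P^\star)\mid X\text{ feasible for (1)},\ \langle C,X\rangle\le p^\star+\epsilon\}.$$

The sublevel sets of (1) are compact, so $\omega_H(\epsilon)\to0$ as $\epsilon\to0$. Also $\omega_H(\epsilon)\ge\epsilon/\|C\|$ for small $\epsilon$. Since $\omega_H$ is semialgebraic, its Puiseux expansion [16] gives a rational number $\zeta_H\ge1$ with

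$$\omega_H(\epsilon)=\Theta(\epsilon^{1/\zeta_H})\quad\text{as }\epsilon\to0.$$

We call $\zeta_H$ the *growth exponent* of $H$. Adding edges cannot decrease it. Except in Theorem 4, hidden constants may depend on the SDP, the extension and the parameters.

## III. Chordal Extensions and the Order of Convergence

Assumption 1 holds throughout this section, and all examples satisfy it.

### A. The exponent determines the number of steps

*Theorem 1:* Let $H$ be a chordal extension. For every sufficiently small $g_0>0$, the worst-case number of descent steps over all starting points with $g(\Omega_0)\le g_0$ is

$$\mathcal O(\log(1/\epsilon))\ \text{ if }\zeta_H\le2,\qquad\Theta(\epsilon^{2/\zeta_H-1})\ \text{ if }\zeta_H>2.$$

This holds for all $r_{\rm c}\ge1$, $r_{\rm p}\ge0$ and all ways of breaking ties. If the bundle covers $H$, the same bounds hold for the total number of iterations.

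The upper bound on descent steps follows the argument of Díaz and Grimmer [15]. The bound on null steps uses the quadratic accuracy of spectral models, an idea of Ding and Grimmer [9].

### B. A factor of at most two

We say that (1) is *strictly complementary* if $\operatorname{range}Z=\ker X$ for some optimal pair. The clique-wise condition of [1, Definition 1] asks for a solution $X$ and optimal multipliers with $\operatorname{range}Y_k=\ker X[\mathcal C_k]$ for all $k$.

*Theorem 2:* For every chordal extension $H$, the following hold.

1) $\zeta_H\le\zeta_{K_n}\le2\zeta_H$. Hence $\zeta_{H'}\le2\zeta_H$ for every extension $H'$.
2) Clique-wise strict complementarity holds on $H$ if and only if (1) is strictly complementary.

Thus the hypothesis of the faster rate in [1] holds for all chordal extensions or for none. Moreover, if one chordal extension has quadratic growth, every other one needs only $\mathcal O(1/\sqrt\epsilon)$ descent steps.

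### C. The factor two is attained

*Theorem 3:* Let $2\le\zeta<\zeta'\le2\zeta$ be rational and let $\ell\ge2$. There is an SDP whose pattern consists of $K_{2,\ell}$ and some disjoint edges, with the following properties. Let $h,w$ be the two hubs of $K_{2,\ell}$.

1) The extension $H$ that makes the other $\ell$ vertices of $K_{2,\ell}$ a clique has $\zeta_H=\zeta$.
2) The extension $H'$ that adds only the edge $hw$ has $\zeta_{H'}=\zeta'$.
3) Both are chordal, and every chordal extension contains one of them.

For $(\zeta,\zeta')=(2,4)$, the SDP has order $n=\ell+4$.

Theorems 2 and 3 give a classification. Two rationals $2\le\zeta<\zeta'$ are the exponents of two chordal extensions of one SDP if and only if $\zeta'\le2\zeta$.

*Corollary 1:* For every $n\ge6$, there is an SDP of order $n$ and treewidth two with the following worst-case counts. One chordal extension, with largest clique of size $n-3$, needs $\mathcal O(\log(1/\epsilon))$ descent steps. Every chordal extension with a smaller largest clique needs $\Theta(1/\sqrt\epsilon)$.

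For $n=6$, the extensions $H$ and $H'$ differ only in the chord of a 4-cycle. With $r_{\rm c}=2$, their total iteration counts are $\mathcal O(\log(1/\epsilon))$ and $\Theta(1/\sqrt\epsilon)$.

The worst-case starting point in Theorem 1 depends on $\epsilon$. The next example shows the same gap along fixed runs.

*Proposition 1:* Consider the max-cut relaxation on the vertices $0,\dots,4$ given by $\operatorname{diag}(X)=\mathbf 1$ and

$$C=uu^{\mathsf T}+u'u'^{\mathsf T},\qquad u=2e_0+e_1+e_2,\quad u'=e_0+e_3+e_4.$$

Its pattern $G$ is chordal and has $\zeta_G=2$. On $G$, the method with $r_{\rm c}=2$ needs $\mathcal O(\log(1/\epsilon))$ iterations.

Every other chordal extension $H$, including $K_5$, has $\zeta_H=4$. For each such $H$ there is a nonempty open subset of $\mathcal X_H$ from which every run needs $\Omega(1/\sqrt\epsilon)$ descent steps as $\epsilon\to0$, whatever the bundle size.

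Chordal decomposition can therefore improve the order of convergence, and merging two cliques can undo the improvement.

### D. Non-chordal patterns

The comparison in Theorem 2 requires $H$ to be chordal. Passing from a non-chordal pattern to a chordal one can cost an exponential factor.

*Proposition 2:* For every $n\ge5$, there is an SDP of order $n$ and treewidth at most four with $\zeta_G=1$ and $\zeta_H\ge2^{n-5}$ for every chordal extension $H$.

The construction pins down one vector after another, in the spirit of Tanigawa's examples of large singularity degree [13]. Singularity degree gives only an upper bound on the exponent, so we prove the lower bound directly.

## IV. Hardness of Choosing the Extension

Under strict complementarity, every chordal extension has $\zeta_H\le2$, by Theorem 2 and [1, Lemma 3]. The extensions then differ only in their constants. We show that these differences can be exponentially large and hard to detect.

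The *chordal sandwich problem* takes a graph $(V,E_0)$ and a nonempty set $F$ of non-edges. It asks whether some chordal graph on $V$ contains $E_0$ and avoids $F$. This problem is NP-complete [17]–[19].

Write $F=\{i_wj_w\mid w\in W\}$, where $W$ is a set of new vertices, and let $n=|V|+|W|$. For $\delta>0$, consider

$$\begin{aligned}\min_{X\succeq0}\quad&\sum_{w\in W}X_{ww}\\ \text{subject to}\quad&X_{ii}=1\ \ (i\in V),\qquad X_{ij}=0\ \ (ij\in E_0),\\&X_{wi_w}=\delta,\quad X_{wj_w}=0\ \ (w\in W).\end{aligned}\tag{4}$$

*Theorem 4:* Fix $\alpha>0$ and $\beta\in(0,1)$. There is a rational $\delta_0>0$ such that the following holds for every sandwich instance and every rational $\delta\in(0,\delta_0/n]$.

The SDP (4) satisfies Assumption 1 and strict complementarity, and $\rho=5n$ is admissible for every chordal extension. There is an explicit rational feasible matrix $X^0$ such that, with this $\rho$ and $\Omega_0=\pi_HX^0$:

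1) If the sandwich instance has a solution, then on some chordal extension the method with $r_{\rm c}=|W|$ and $r_{\rm p}=0$ reaches every accuracy $\epsilon\le1/2$ in $\mathcal O(n^5\log n\,\log(1/\epsilon))$ iterations. The constant depends only on $\alpha$ and $\beta$.
2) If it has no solution, then on every chordal extension and for every bundle size, reaching the accuracy $\epsilon_\ast=\delta^2/(128n^3)$ takes at least $\alpha\beta/(512n^4\epsilon_\ast)$ descent steps.

With $\delta=\delta_02^{-n}$, the input has polynomial bit length. The count for accuracy $\epsilon_\ast$ is then polynomial in the first case and $\Omega(4^n/n)$ in the second. Hence it is NP-hard to distinguish the two cases.

The lower bound in part 2 holds for any chordal extension that contains a pair from $F$, and this is easy to check. So, unless P = NP, no polynomial-time preprocessing can always return an extension whose iteration count is within a polynomial factor of the best.

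## V. Conclusions

We have determined how much the chordal extension can change the growth exponent of a sparse SDP, and hence the order of the number of descent steps in the method of [1]. The exponent changes by a factor of at most two, and this factor is attained at treewidth two. Under strict complementarity only constants change, but it is NP-hard to choose an extension that makes them small.

The results have two limits. When the bundle does not cover the extension, we determine only the number of descent steps, and the total count may be larger. Also, the lower bounds assume a fixed proximal parameter, as in [1]. They do not apply to variants that shrink $\alpha$ with the accuracy or rescale the data.

## Appendix

### A. Proof of Lemma 1 and technical lemmas

*Proof of Lemma 1.* We construct Gram vectors $x_1,\dots,x_n\in\mathbb R^n$ by induction, so that their linear relations are spanned by relations supported on cliques.

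A chordal graph has a vertex $v$ whose neighborhood $N$ is a clique. Take such vectors for $H-v$ in $\mathbb R^{n-1}$. Since $X[N\cup\{v\}]\succeq0$, there is $z\in\operatorname{span}\{x_i\mid i\in N\}$ with $\langle z,x_i\rangle=X_{vi}$ for $i\in N$ and $\|z\|^2\le X_{vv}$. Set $x_v=z+(X_{vv}-\|z\|^2)^{1/2}e_n$.

If the square root is positive, no relation involves $v$. Otherwise $x_v=z$ is a relation on the clique $N\cup\{v\}$, and it eliminates $v$ from every other relation. ∎

In the next three lemmas, $H$ is a chordal extension.

*Lemma 2:* Let $X^\circ\succeq\lambda I$ be feasible for (1), with $\lambda>0$. Let $X\in\mathcal X_H$. Then $g(X)\ge0$, and for $\theta=g(X)/(g(X)+\lambda)$ there is a feasible $\bar X$ with

$$\pi_H\bar X=(1-\theta)X+\theta\pi_HX^\circ,\qquad\langle C,\bar X\rangle-p^\star\le g(X)+\theta(\langle C,X^\circ\rangle-p^\star).$$

*Proof.* Optimal multipliers give

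$$\langle C,X\rangle-p^\star=\sum_k\langle Y_k,X[\mathcal C_k]\rangle\ge-D_H\sum_k\varphi(X[\mathcal C_k]).$$

Hence $g(X)\ge\sum_k\varphi(X[\mathcal C_k])$. The clique blocks of the convex combination therefore have eigenvalues at least $-(1-\theta)g(X)+\theta\lambda=0$, and Lemma 1 provides $\bar X$. The constraints and the cost depend only on $\pi_H\bar X$, which gives the remaining claims. ∎

The sublevel sets of (1) are bounded, so Lemma 2 shows that $\{X\in\mathcal X_H\mid g(X)\le1\}$ is bounded. On this set, both $\|\pi_H\bar X-X\|$ and $\langle C,\bar X\rangle-p^\star$ are $\mathcal O(g(X))$. Thus there is $c_H>0$ with

$$\operatorname{dist}(X,\pi_H\mathcal P^\star)\le c_H\,g(X)^{1/\zeta_H}\quad\text{whenever }g(X)\le1.\tag{5}$$

*Lemma 3:* Every run has the following properties.

(a) If $N$ descent steps lead from $\Omega_t$ to $\Omega_{t'}$, then $\|\Omega_{t'}-\Omega_t\|^2\le Ng(\Omega_t)/(\alpha\beta)$.

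(b) For $X^\star\in\pi_H\mathcal P^\star$, we have $\|\Omega_t-X^\star\|^2\le\|\Omega_0-X^\star\|^2+2g(\Omega_0)/(\alpha\beta)$.

(c) Let $X\in\mathcal X_H$ and $d=g(\Omega_t)-g(X)>0$. A descent step at iteration $t$ lowers $g$ by at least
$$\frac\beta2\min\Big\{d,\ \frac{d^2}{\alpha\|X-\Omega_t\|^2}\Big\}.$$

*Proof.* Strong convexity of the master problem and (3a) give, for all $X\in\mathcal X_H$,

$$\hat g_t(U_{t+1})+\frac\alpha2\|U_{t+1}-\Omega_t\|^2+\frac\alpha2\|X-U_{t+1}\|^2\le g(X)+\frac\alpha2\|X-\Omega_t\|^2.\tag{6}$$

Taking $X=\Omega_t$ yields

$$\alpha\|U_{t+1}-\Omega_t\|^2\le v_t.\tag{7}$$

The values $v_j$ at the descent steps from iteration $t$ onward sum to at most $g(\Omega_t)/\beta$. With (7) and Cauchy–Schwarz, this proves (a).

Taking $X=X^\star$ in (6) gives $\|U_{t+1}-X^\star\|^2\le\|\Omega_t-X^\star\|^2+2v_t/\alpha$. Summing over the descent steps proves (b).

Applying (6) at $\Omega_t+\tau(X-\Omega_t)$ gives $v_t\ge\tau d-\alpha\tau^2\|X-\Omega_t\|^2/2$. Maximizing over $\tau\in[0,1]$ proves (c). ∎

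*Lemma 4:* Let $\gamma>0$, $L=2\rho p/\gamma$ and $\kappa=1+2L/\alpha$. Let $\Omega$ be a reference point with $0<g(\Omega)\le\alpha\gamma^2/(4\kappa)$. Suppose that each $\Omega[\mathcal C_k]$ has at most $r_{\rm c}$ eigenvalues below $2\gamma$. Then at most $1+2\kappa\ln(2\kappa)/(1-\beta)$ null steps are taken at $\Omega$.

*Proof.* First, we show that $\|U_j-\Omega\|\le\gamma$ implies

$$g(X)\le\hat g_j(X)+L\|X-U_j\|^2\quad\text{for all }X\in\mathcal X_H.\tag{8}$$

Let $e=\|X-U_j\|$. Cliques with at most $r_{\rm c}$ vertices cause no error in (3c). For any other clique, write $X[\mathcal C_k]$ in an eigenbasis of $U_j[\mathcal C_k]$ that starts with $V_{j,k}$. The off-diagonal block has norm at most $e$, and the trailing block is at least $(\gamma-e)I$. Let $\varphi_1$ be the value of $\varphi$ on the leading block. At a unit vector $(x_1,x_2)$, the quadratic form is at least

$$-\varphi_1\|x_1\|^2-2e\|x_1\|\|x_2\|+(\gamma-e)\|x_2\|^2\ge-\varphi_1-2e^2/\gamma.$$

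Here we used $2e\|x_1\|\|x_2\|\le2e^2\|x_1\|^2/\gamma+\gamma\|x_2\|^2/2$ and $e\le\gamma/2+e^2/(2\gamma)$. Summing over the cliques and using (3c) proves (8).

Second, define

$$\Delta=\max_{X\in\mathcal X_H}\Big\{g(\Omega)-g(X)-\frac\alpha2\|X-\Omega\|^2\Big\}\in(0,g(\Omega)].$$

Let $t$ be the first iteration with reference point $\Omega$, so that $U_t=\Omega$. Evaluate the expression in braces at $\Omega+\tau(U_{t+1}-\Omega)$ with $\tau\in[0,1]$. Convexity of $\hat g_t$, (7) and (8) give $\Delta\ge(\tau-\kappa\tau^2/2)v_t$. With $\tau=1/\kappa$, we get $v_t\le2\kappa\Delta$.

Third, for the iterations $j$ with reference point $\Omega$, let $u_j=v_j-\frac\alpha2\|U_{j+1}-\Omega\|^2$. By (6) and (7),

$$u_j\ge\max\Big\{\Delta,\ \frac\alpha2\|U_{j+1}-\Omega\|^2\Big\}.$$

If $j$ is a null step, (3b) gives

$$u_{j+1}\le u_j-\frac\alpha2\|U_{j+2}-U_{j+1}\|^2.$$

Hence all these candidates satisfy $\|U_{j+1}-\Omega\|^2\le4\kappa\Delta/\alpha\le\gamma^2$, and (8) applies to them. If $j+1$ is also a null step, then

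$$(1-\beta)u_{j+1}\le g(U_{j+2})-\hat g_{j+1}(U_{j+2})\le L\|U_{j+2}-U_{j+1}\|^2.$$

It follows that $u_j\ge(1+(1-\beta)/\kappa)u_{j+1}$. All $u_j$ lie in $[\Delta,2\kappa\Delta]$, and $\ln(1+x)\ge x/2$ on $[0,1]$. This gives the bound. ∎

### B. Proof of Theorem 1

Write $\zeta=\zeta_H$ and take $g_0\le1$. Apply Lemma 3(c) with the nearest solution. By (5), a descent step from gap $g$ lowers the gap by at least a constant times $\min\{g,g^{2-2/\zeta}\}$. For $\zeta\le2$, this is a fixed fraction of $g$. For $\zeta>2$, halving the gap takes $\mathcal O(g^{2/\zeta-1})$ descent steps. Summing over the halvings proves the upper bounds.

For the lower bound, fix $M$ so large that $\omega_H(M\epsilon)\ge(c_H+1)\epsilon^{1/\zeta}$ for all small $\epsilon$. Start at $\pi_HX$, where $X$ attains $\omega_H(M\epsilon)$. Then $g(\Omega_0)\le M\epsilon$. By (5), every point with gap at most $\epsilon$ is at distance at least $\epsilon^{1/\zeta}$ from $\Omega_0$. Lemma 3(a) gives $N\ge\alpha\beta\epsilon^{2/\zeta-1}/M$.

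Finally, suppose that the bundle covers $H$. For each clique with more than $r_{\rm c}$ vertices, the $(r_{\rm c}+1)$-st smallest eigenvalue of $X[\mathcal C_k]$ is positive on $\mathcal P^\star$. By compactness, it is at least $3\gamma$ there for some $\gamma>0$. If $g_0$ is small, (5) shows that Lemma 4 applies at every nonoptimal reference point. Each descent step is therefore preceded by a bounded number of null steps. ∎

### C. Proof of Theorem 2

*Part 1.* We have $\zeta_H\le\zeta_{K_n}$ by monotonicity. For the other inequality, let $\hat X$ have maximal rank in $\mathcal P^\star$, and let $\mathcal N=\ker\hat X$. By convexity, every solution vanishes on $\mathcal N$.

The completion of $\pi_H\hat X$ from Lemma 1 is a solution, so $\mathcal N\subseteq\sum_k\ker\hat X[\mathcal C_k]$. The reverse inclusion holds because $\hat X\succeq0$. Thus $\mathcal N$ has a basis of unit vectors $u_i$, each supported on a clique of $H$.

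Let $X$ be feasible with cost at most $p^\star+\epsilon$, where $\epsilon$ is small. Choose $X'\in\mathcal P^\star$ with $\|\pi_H(X-X')\|\le\omega_H(\epsilon)$. Since $u_i$ is supported on a clique,

$$u_i^{\mathsf T}Xu_i=u_i^{\mathsf T}\pi_H(X-X')u_i\le\omega_H(\epsilon).$$

Since $X$ is PSD and bounded, $\|Xu_i\|^2\le\|X\|\,u_i^{\mathsf T}Xu_i=\mathcal O(\omega_H(\epsilon))$. Consider the fixed affine space

$$\mathcal L=\{S\in\mathbb S^n\mid\mathcal A(S)=b,\ \langle C,S\rangle=p^\star,\ Su_i=0\text{ for all }i\},$$

which contains $\mathcal P^\star$. Distance to an affine space is bounded by a constant times the residual. So some $S\in\mathcal L$ satisfies

$$\eta:=\|S-X\|=\mathcal O\big(\epsilon+\sqrt{\omega_H(\epsilon)}\big)=\mathcal O\big(\sqrt{\omega_H(\epsilon)}\big).$$

Choose $\mu>0$ with $\hat X\succeq\mu I$ on $\mathcal N^\perp$. Both $S$ and $\hat X$ vanish on $\mathcal N$, and $S\succeq-\eta I$. Therefore $(\mu S+\eta\hat X)/(\mu+\eta)$ is PSD and lies in $\mathcal L$. It is a solution within distance $\mathcal O(\eta)$ of $X$. Hence $\omega_{K_n}(\epsilon)=\mathcal O(\sqrt{\omega_H(\epsilon)})$, that is, $\zeta_{K_n}\le2\zeta_H$.

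*Part 2.* Suppose that $\operatorname{range}Y_k=\ker X[\mathcal C_k]$ for all $k$. The completion from Lemma 1 is a solution whose kernel is $\sum_k\operatorname{range}Y_k=\operatorname{range}\sum_kY_k$. So (1) is strictly complementary.

Conversely, let $\operatorname{range}Z=\ker X$. Let $\Pi_k$ be the orthogonal projector onto $\ker X[\mathcal C_k]\subseteq\ker X$. For small $\tau>0$, the matrix $Z-\tau\sum_k\Pi_k$ is PSD and supported on $H$. By [3], it equals $\sum_kY_k'$ with $Y_k'\succeq0$ supported on $\mathcal C_k$.

The matrices $Y_k=Y_k'+\tau\Pi_k$ are optimal multipliers with $\operatorname{range}Y_k\supseteq\ker X[\mathcal C_k]$. The reverse inclusion follows from $\sum_k\langle Y_k,X[\mathcal C_k]\rangle=\langle Z,X\rangle=0$. ∎

### D. Proofs of Theorem 3 and Corollary 1

Take the smallest positive integers $q,a,c$ with $q/a=\zeta$ and $2q/c=\zeta'$. Then $a\le c<2a\le q$. We use scalar variables $x_a,\dots,x_q$ and a variant of Sturm's chain of $2\times2$ constraints [14]. On $q-a$ disjoint edges, require the blocks of $X$ to be

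$$\begin{bmatrix}1&x_a\\x_a&x_{2a}\end{bmatrix},\qquad\begin{bmatrix}x_{j-1}&x_j\\x_j&x_{j+1}\end{bmatrix}\quad(a<j<q).\tag{9}$$

On $K_{2,\ell}$, require all edge entries to be zero, $X_{ww}=x_c$, and all other diagonal entries to be one. These are linear equations on the entries of $X$, and we keep an independent subset of them. The cost is $x_q$, which is a diagonal entry. Taking $x_j=2^{j^2}$ and all unspecified entries zero gives a strictly feasible point.

We claim that a feasible point with $x_q\le\tau^q$, where $\tau>0$, satisfies

$$|x_j|\le\tau^j\quad(a\le j\le q).\tag{10}$$

Suppose that $M=\max_j|x_j|/\tau^j>1$, and let $j$ be the largest index attaining $M$. Then $j\ne q$. If $a<j<q$, then (9) gives $M^2\tau^{2j}\le x_{j-1}x_{j+1}<M^2\tau^{2j}$. If $j=a$, it gives $M^2\tau^{2a}\le x_{2a}\le M\tau^{2a}$. Both are contradictions, which proves (10).

Hence $p^\star=0$, and the solutions are the feasible matrices with all $x_j=0$. Their diagonals are fixed, so Assumption 1 holds.

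Let $X$ be feasible with cost at most $\tau^q\le1$. Keep the principal submatrix on the vertices whose diagonal is fixed at one, and set all other entries to zero. The result is a solution. By (10), it differs from $X$ by $\mathcal O(\tau^a)$ on $H$. On $H'$ there is the further entry $X_{hw}$, and $|X_{hw}|\le\sqrt{x_c}\le\tau^{c/2}$.

Conversely, take $x_j=\tau^j$, $X_{hw}=\tau^{c/2}$, and all other unspecified entries zero. This point is feasible with cost $\tau^q$, while every solution has $x_a=X_{hw}=0$. Thus

$$\omega_H(\epsilon)=\Theta(\epsilon^{a/q}),\qquad\omega_{H'}(\epsilon)=\Theta(\epsilon^{c/(2q)}),$$

which proves parts 1 and 2.

Apart from the disjoint edges, $H$ is a union of two cliques of size $\ell+1$, and $H'$ consists of $\ell$ triangles sharing the edge $hw$. Both are chordal. If a chordal extension omits $hw$, each 4-cycle $h,i,w,j$ forces the chord $ij$, so the extension contains $H$. This proves part 3.

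For $(\zeta,\zeta')=(2,4)$, we have $(q,a,c)=(2,1,1)$ and $n=\ell+4$. A chordal extension with all cliques smaller than $\ell+1$ contains $H'$. Its exponent is at least 4 by monotonicity and at most 4 by Theorem 2. For $\ell=2$, every maximal clique of $H$ or $H'$ has at most three vertices and contains a unit diagonal entry, so $r_{\rm c}=2$ covers both. Corollary 1 now follows from Theorem 1. ∎

### E. Proof of Proposition 1

Let $X(\sigma)$ be the Gram matrix of

$$x_0=(1,0),\qquad x_{1,2}=(-\cos\sigma,\pm\sin\sigma),\qquad x_{3,4}=\big(-\tfrac12,\pm\tfrac{\sqrt3}2\big).$$

Its cost is $(2-2\cos\sigma)^2\le\sigma^4$. Hence $p^\star=0$ and $X^\star=X(0)$ is optimal. Write $s(X)=X_{13}-\frac12$, so that $s(X(\sigma))=\frac{\sqrt3}2\sigma+\mathcal O(\sigma^2)$.

A feasible $X$ with cost $\epsilon$ has $Xu=\mathcal O(\sqrt\epsilon)$ and $Xu'=\mathcal O(\sqrt\epsilon)$. These relations determine the entries of $X$ up to $\mathcal O(\sqrt\epsilon)$ as follows.

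- Entry 0 of $Xu$ is $(1+X_{01})+(1+X_{02})$. Both terms are nonnegative, so it determines $X_{01}$ and $X_{02}$. Entry 1 then determines $X_{12}$.
- Entries $0,3,4$ of $Xu'$ determine $X_{03},X_{04},X_{34}$.
- Entries $3,4$ of $Xu$ and entry 1 of $Xu'$ show that $X_{13}+X_{23}$, $X_{14}+X_{24}$ and $X_{13}+X_{14}$ all equal $1+\mathcal O(\sqrt\epsilon)$.

With $D=(e_1-e_2)(e_3-e_4)^{\mathsf T}+(e_3-e_4)(e_1-e_2)^{\mathsf T}$, we obtain

$$X=X^\star+s(X)D+\mathcal O(\sqrt\epsilon).\tag{11}$$

At $\epsilon=0$, we have $X_{12}=1$. This forces $X_{13}=X_{23}$ and hence $s(X)=0$, so the solution is unique.

Since $\pi_GD=0$, (11) gives $\zeta_G\le2$. By symmetry, we may assume that any other chordal extension $H$ contains the edge $13$. The curve $X(\sigma)$ then gives $\zeta_H\ge4$. By Theorem 2, both bounds are equalities. The two clique blocks of $X^\star$ on $G$ have nullities two and one, so $r_{\rm c}=2$ covers $G$. Theorem 1 applies from the first reference point with a sufficiently small gap.

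It remains to treat fixed runs on $H$. For small $s$, let $Q(s)$ be the point of the curve $\pi_HX(\sigma)$ near $\sigma=0$ with $s(Q(s))=s$. There is $K>0$ with $g(Q(s))\le Ks^4$. For $X\in\mathcal X_H$ with a small gap, Lemma 2, (5) and (11) give

$$|s(X)|\le c_H\,g(X)^{1/4},\qquad\|X-Q(s(X))\|=\mathcal O\big(\sqrt{g(X)}\big).\tag{12}$$

For small $g_1>0$, consider the nonempty open set

$$\mathcal U=\{X\in\mathcal X_H\mid g(X)<4Ks(X)^4,\ g(X)<g_1\}.$$

We show that descent steps stay in $\mathcal U$. Denote the values before and after a step by $g,s$ and $g_+,s_+$. Lemma 3(a) gives $s_+=s+\mathcal O(s^2)$, so $s_+/s$ is as close to one as we wish when $g_1$ is small. There are two cases.

- If $g\le2Ks^4$, then $g_+\le2Ks^4<4Ks_+^4$.
- Otherwise $g-g(Q(s))\ge g/2$. Lemma 3(c) and (12) give $g_+\le(1-c)g$ for a constant $c\in(0,1)$ independent of $g_1$. Again $g_+<4Ks_+^4$.

On $\mathcal U$, the gap is comparable to $s^4$. Hence consecutive reference points have comparable gaps.

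Fix $M>1$ with $(M/(4K))^{1/4}\ge c_H+1$. For a run starting in $\mathcal U$ and small $\epsilon$, take the last reference point with gap at least $M\epsilon$. Its gap is $\mathcal O(\epsilon)$, and it has $|s|\ge(c_H+1)\epsilon^{1/4}$. By (12), it is at distance at least $\epsilon^{1/4}$ from every point with gap at most $\epsilon$. Lemma 3(a) shows that $\Omega(1/\sqrt\epsilon)$ further descent steps are needed. ∎

### F. Proof of Proposition 2

Let $d=n-3$. The vertices are $f_0,f_1,f_2,z_1,\dots,z_d$. Indices of $f$ and of the basis vectors $e_0,e_1,e_2\in\mathbb R^3$ are read modulo 3. The graph $G$ has a clique on $\{f_0,f_1,f_2,z_1\}$, and $z_{j+1}$ is joined to $z_j$ and $f_j$ for $1\le j<d$. It consists of a path and three further vertices, so its treewidth is at most four.

We use the same symbol for a vertex and its Gram vector. Let $X^\star$ be the Gram matrix of $f_j=e_j+e_{j+1}$ and $z_j=e_j$. The SDP minimizes $\xi$ subject to $\pi_GX=\pi_GX^\star+\xi I$ and $X\succeq0$. Eliminating $\xi$ puts it in the form (1).

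The point $X^\star+I$ is strictly feasible. The block of $X^\star$ on the 4-clique is singular, so the optimal $\xi$ is zero. The constraints then give $\zeta_G=1$.

At $\xi=0$, we may take the vectors $f_j$ as above. They span $\mathbb R^3$, and the constraints force $z_1=e_1$. If $z_j=e_j$, the two edges from $z_{j+1}$ to $z_j$ and $f_j$ give $\langle z_{j+1},e_{j+1}\rangle=1$. Since $z_{j+1}$ is a unit vector, $z_{j+1}=e_{j+1}$. Thus $X^\star$ is the only solution.

Now keep the vectors $f_j$ and consider

$$z_j=a_je_{j-1}+(1-a_j)e_j-c_je_{j+1},\qquad c_j=\sqrt{2a_j(1-a_j)}.$$

These are unit vectors with $\langle z_j,f_{j-1}\rangle=1$, and

$$\langle z_j,z_{j+1}\rangle=(1-a_j)a_{j+1}-c_j(1-a_{j+1})-a_jc_{j+1}.$$

For $0<a_{j+1}\le1/4$, this expression is positive at $a_j=0$. It is negative at $a_j=a_{j+1}^2$, because $\frac34\sqrt{15/8}>1$. So it vanishes for some $a_j\in(0,a_{j+1}^2)$.

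Start from $a_d=\tau^2$ with small $\tau>0$, and choose $a_{d-1},\dots,a_1$ in this way. Then $c_1=\mathcal O(\tau^{2^{d-1}})$. All edge entries are correct except $z_1f_1$ and $z_1f_2$, whose errors are $\mathcal O(c_1)$. Correcting them and adding $\xi I$ with a suitable $\xi=\mathcal O(c_1)$ gives a feasible point.

Its entry $z_df_{d+1}$ equals $a_d-c_d=-\Theta(\tau)$, while that entry of $X^\star$ is zero. Hence $\zeta_{K_n}\ge2^{d-1}$. Theorem 2 gives $\zeta_H\ge2^{d-2}=2^{n-5}$ for every chordal extension $H$. ∎

### G. Proof of Theorem 4

We take $\delta_0\le1/2$. In this proof, hidden constants depend only on $\alpha$ and $\beta$.

*The SDP.* Let $x_i$ be Gram vectors of a feasible $X$, and let $l_w=x_w-\delta x_{i_w}$. Then $\|l_w\|^2=X_{ww}-\delta^2$ and $\langle l_w,x_{j_w}\rangle=-\delta X_{i_wj_w}$. Therefore

$$\langle C,X\rangle-|W|\delta^2=\sum_w\|l_w\|^2\ge\delta^2\sum_{ij\in F}X_{ij}^2.\tag{13}$$

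Let $\Gamma$ be a PSD matrix on $V$ with unit diagonal that vanishes on $E_0\cup F$. Let $X(\Gamma)$ be its extension by the vectors $x_w=\delta x_{i_w}$. By (13), $p^\star=|W|\delta^2$ and the solutions are exactly the matrices $X(\Gamma)$.

The point $X^\circ=I+\delta\sum_w(e_we_{i_w}^{\mathsf T}+e_{i_w}e_w^{\mathsf T})$ is feasible, and $X^\circ\succeq I/2$ by diagonal dominance. Hence Assumption 1 holds. With this point, Lemma 2 gives

$$\theta\le2g(X),\qquad\langle C,\bar X\rangle-p^\star\le2n\,g(X).\tag{14}$$

An optimal $Z$ has range in $\ker X(I)=\operatorname{span}\{e_w-\delta e_{i_w}\}$, and its $W\times W$ block is the identity. Thus

$$Z=\sum_w(e_w-\delta e_{i_w})(e_w-\delta e_{i_w})^{\mathsf T}.$$

It is strictly complementary to $X(I)$. Also $D_H\le\operatorname{tr}Z\le2|W|$, so $\rho=5n$ is admissible.

*The starting point.* Let $s=1/(2n)$. Choose unit vectors $x_i$, $i\in V$, with inner product $s$ on $F$ and zero on all other pairs. They exist by diagonal dominance. Set $x_w=\delta(x_{i_w}-sx_{j_w})/(1-s^2)$. The Gram matrix $X^0$ is rational and feasible, with $X^0_{ww}=\delta^2/(1-s^2)$. On every chordal extension,

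$$g(\Omega_0)\le2n\delta^2s^2=\frac{\delta^2}{2n}.\tag{15}$$

*Part 2.* A chordal extension $H$ induces a chordal graph on $V$ that contains $E_0$. If the sandwich instance has no solution, $H$ therefore contains a pair $ij\in F$.

Let $X\in\mathcal X_H$ have $g(X)\le\epsilon_\ast=\delta^2s^2/(32n)$. Then $\theta\le1/2$ and $\bar X_{ij}=(1-\theta)X_{ij}$. By (13) and (14), $\delta^2X_{ij}^2/4\le2n\epsilon_\ast$, so $|X_{ij}|\le s/2$. Hence $\|X-\Omega_0\|^2\ge s^2/2$. Lemma 3(a) and (15) give

$$N\ge\frac{\alpha\beta}{4n\delta^2}=\frac{\alpha\beta}{512n^4\epsilon_\ast}.$$

*Part 1.* Let $H_0$ solve the sandwich instance. Form $H$ by joining each vertex of $W$ to all other vertices. This is a chordal extension with at most $n$ maximal cliques, each of which contains $W$.

We first bound the null steps. Since $H_0$ avoids $F$, we have $\Omega_0[V]=I$. Every other entry of $\Omega_0-\pi_HX(I)$ is at most $3\delta$ in absolute value. By Lemma 3(b) and (15),

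$$\|\Omega_t-\pi_HX(I)\|^2\le9n^2\delta^2+\frac{\delta^2}{\alpha\beta}\le\frac1{16}$$

for all $t$, provided $\delta_0$ is small. Hence $\Omega_t[V]\succeq\frac34I$, where the entries outside $H_0$ are zero.

By interlacing, each clique block of $\Omega_t$ has at most $|W|$ eigenvalues below $3/4$. Apply Lemma 4 with $\gamma=1/4$, so that $\kappa=\mathcal O(n^2)$. Its condition on the gap follows from (15) when $\delta_0$ is small. So there are $\mathcal O(n^2\log n)$ null steps per descent step.

We next prove quadratic growth at each reference point $X=\Omega_t$, with a constant independent of $\delta$. Take $\bar X$ from Lemma 2 and let $\eta=\sqrt{2n\,g(X)}\le\delta$. Define three matrices on $V$:

- $\bar\Gamma=\bar X[V]$, which is PSD with unit diagonal.
- $\Gamma'$ is $\bar\Gamma$ with the entries in $F$ set to zero. By (13) and (14), $\|\Gamma'-\bar\Gamma\|\le\sqrt2\,\eta/\delta$.
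- $\Gamma''=\pi_{H_0}\bar\Gamma=(1-\theta)X[V]+\theta I$, which is at least $\frac34I$.

Let $\tau=\min\{1,2\eta/\delta\}$ and $\Gamma=(1-\tau)\Gamma'+\tau\Gamma''$. If $\tau=1$, then $\Gamma\succeq0$. Otherwise $\lambda_{\min}(\Gamma)\ge(\frac32-\sqrt2)\eta/\delta\ge0$.

The matrix $\Gamma$ agrees with $\bar\Gamma$ on the diagonal and on $H_0$, and it vanishes on $F$. So $X(\Gamma)$ is a solution. Each entry of $\Gamma-\bar\Gamma$ is at most $2\eta/\delta$ in absolute value.

The vectors $l_w$ of $\bar X$ have norm at most $\eta$. Hence, for $j\in V$ and $w,w'\in W$,

$$|\bar X_{wj}-\delta\Gamma_{i_wj}|\le3\eta,\qquad|\bar X_{ww'}-\delta^2\Gamma_{i_wi_{w'}}|\le4\delta\eta+\eta^2\le3\eta.$$

Also $\|X-\pi_H\bar X\|=\theta\|X-\pi_HX^\circ\|=\mathcal O(n\,g(X))$. Therefore

$$\operatorname{dist}(X,\pi_H\mathcal P^\star)\le3n\eta+\mathcal O(n\,g(X))=\mathcal O\big(n^{3/2}\sqrt{g(X)}\big).$$

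By Lemma 3(c), each descent step removes a fraction $\Omega(n^{-3})$ of the gap. Thus $\mathcal O(n^3\log(1/\epsilon))$ descent steps suffice. Together with the bound on null steps, this proves part 1. ∎
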